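\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\Hs}{\mathcal{H}}

\title{\textbf{A short proof of the theorem of alternatives for the
superiorization guarantee question of Dynamic String-Averaging in the
inconsistent case}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Superiorization Methodology (SM) applied to the General
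Dynamic String-Averaging (GDSA) method, whose input operators need not share
a fixed point. Barshad and Censor proved a ``theorem of alternatives'' for
this method. If the superiorized and the unperturbed sequences converge
strongly, then either the superiorized limit has an objective function value
at most that of the unperturbed limit, or the distances between corresponding
iterates eventually decrease strictly. We give a short, self-contained proof.
It exhibits one vector that makes an acute angle with every perturbation step
of a given iteration, which makes the auxiliary lemma of the original proof,
with its estimates and its induction, unnecessary. The argument applies to
any sequence of nonexpansive operators and needs only weak convergence of the
superiorized sequence.
\end{abstract}

\section{Introduction}

The Superiorization Methodology (SM) modifies a feasibility-seeking algorithm
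by taking, before each iteration, a few small steps (``perturbations'') that
are meant to lower an objective function $\phi$. Its guarantee question asks
when the limit $y$ of the modified algorithm and the limit $x$ of the original
one satisfy $\phi(y)\le\phi(x)$. A review of the SM is given in
\cite{CensorReview}.

This inequality can fail, see \cite{Restart} and \cite{Necessary}, and the
positive results are partial. Censor and Levy \cite{CensorLevy} approached the
question through concentration of measure. Censor and Zaslavski
\cite[Theorem 4.1]{CZ} showed that a superiorized string-averaging projection
method either converges to a constrained minimizer or is eventually strictly
Fej\'er monotone with respect to a set of such minimizers. Barshad and Censor
obtained results of this type for the General Dynamic String-Averaging (GDSA)
method in \cite[Theorem 5.4]{GDSA} and for infinitely many input operators in
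\cite[Theorem 4.3]{GMSA}.

The GDSA method covers the inconsistent case, in which the input operators
have no common fixed point. For this method Barshad and Censor
\cite[Theorem 3.2]{BC} compared the superiorized iterates $y^k$ directly with
the unperturbed iterates $x^k$. Their ``theorem of alternatives'' says that if
both sequences converge strongly and $\phi(y)>\phi(x)$, then $\|y^k-x^k\|$ is
eventually strictly decreasing. Their proof, the only one known to us, rests
on a three-part lemma \cite[Lemma 3.1]{BC}, whose method goes back to
\cite[Lemma 5.3]{GDSA} and \cite[Lemma 5.2]{CZ}. One fixes balls around $x$
and $y$, derives a uniform bound on certain inner products, estimates the
effect of the perturbation steps by induction on their number, and requires
the step-sizes to be small relative to both radii. Behind this lies the
classical fact that a short negative subgradient step approaches any given
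point with a smaller function value, see, for example, \cite{Shor}.

In this paper we treat all the perturbation steps of an iteration at once. Let
$d^k$ be the vector that leads from the \emph{end} of the perturbation path to
$x^k$. Translation by $d^k$ carries the whole path from near $y$ to near $x$,
and so lowers $\phi$ at each of its points. Hence every step, and therefore
also the sum $p^k$ of the steps, makes an acute angle with $d^k$. The theorem
follows because $x^k-y^k=d^k+p^k$. Since we measure from the end of the path,
the quadratic term $\|p^k\|^2$ has the favorable sign, and no estimate is
needed to absorb it.

The paper has two further sections. Section \ref{sec2} describes the operators
and the algorithms. It also contains a proof that the algorithmic operators
are nonexpansive, a known fact which is used by citation in \cite{BC}. In
Section \ref{sec3} we prove the theorem and then recover the sufficient
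conditions of \cite{BC} for the guarantee question.

\section{Preliminaries}\label{sec2}

In what follows $\mathbb{N}=\{0,1,2,\dots\}$, $\Hs$ is a real Hilbert space
and $\phi:\Hs\to\mathbb{R}$ is convex and continuous. Our notation is this:
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $Id$ are the inner product,
the norm and the identity operator of $\Hs$.
\item $B(u,r)$ is the open ball with center $u$ and radius $r$.
\item $\partial\phi(u)$ is the set of subgradients of $\phi$ at $u$, that is,
of the vectors $s\in\Hs$ with
\begin{equation}\label{eq:subgrad}
\langle s,d\rangle\le\phi(u+d)-\phi(u)\quad\text{for all }d\in\Hs.
\end{equation}
This set is nonempty because $\phi$ is convex and continuous, see
\cite[Chapter 16]{BCbook}.
\end{itemize}

\begin{defn}
An operator $T:\Hs\to\Hs$ is \emph{nonexpansive} if
$\|T(u)-T(w)\|\le\|u-w\|$ for all $u,w\in\Hs$, and \emph{firmly nonexpansive}
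if $\|T(u)-T(w)\|^2\le\langle T(u)-T(w),u-w\rangle$ for all $u,w\in\Hs$. Its
\emph{$\lambda$-relaxation} is the operator $(1-\lambda)Id+\lambda T$.
\end{defn}

The setting is that of \cite{BC}. For $i=1,\dots,m$, the input operator $U_i$
is the $\alpha_i$-relaxation of a firmly nonexpansive operator
$F_i:\Hs\to\Hs$, where $\alpha_i\in(0,2]$. Given a bounded sequence
$\{q_k\}_{k=0}^\infty$ of positive integers with maximum $\mathcal M$, put
\[
\rho:=\min\Big\{\mathcal M^{-1}\min_{1\le i\le m}(2\alpha_i^{-1}-1),\,1\Big\}.
\]
For each $k\in\mathbb N$, let $\Omega_k$ be a nonempty set of ``strings''
$t:\{1,\dots,q_k\}\to\{1,\dots,m\}$, carrying positive weights $\omega_k(t)$
with sum $1$. Fix $\varepsilon>0$ and numbers
$\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$, and define
\[
V_k[t]:=U_{t(q_k)}\cdots U_{t(1)},\qquad
T_k:=\sum_{t\in\Omega_k}\omega_k(t)V_k[t],\qquad
A_k:=(1-\lambda_k)Id+\lambda_kT_k.
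\]
The feasible set $C$ consists of the common fixed points of those operators
that occur infinitely often in $\{T_k\}_{k=0}^\infty$.

The next lemma is \cite[Lemma 4.7]{GDSA}. It belongs to the calculus of
averaged operators, see \cite{CY}, and we include the standard telescoping
argument only to keep the paper self-contained.

\begin{lem}\label{lem:ne}
Each operator $A_k$ is nonexpansive.
\end{lem}

\begin{proof}
Write $q:=q_k$ and $\lambda:=\lambda_k$. Since $A_k$ is a convex combination
of the $\lambda$-relaxations of the operators $V_k[t]$, it suffices to treat
one string $t$. Apply $U_{t(1)},\dots,U_{t(q)}$ successively to two points
with difference $h_0$. Let $h_j$ be the difference after $j$ steps, and put
$e_j:=h_{j-1}-h_j$. At step $j$, with $\alpha:=\alpha_{t(j)}$, the two values
of $F_{t(j)}$ differ by $h_{j-1}-\alpha^{-1}e_j$, so firm nonexpansiveness
reads $\langle h_{j-1}-\alpha^{-1}e_j,e_j\rangle\ge0$. Hence
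\[
\|h_{j-1}\|^2-\|h_j\|^2=2\langle h_{j-1},e_j\rangle-\|e_j\|^2
\ge(2\alpha^{-1}-1)\|e_j\|^2\ge\rho q\|e_j\|^2.
\]
The vector $e:=h_0-h_q=\sum_je_j$ satisfies $\|e\|^2\le q\sum_j\|e_j\|^2$, so
summing over $j$ gives $2\langle h_0,e\rangle-\|e\|^2\ge\rho\|e\|^2$. The
images of the two points under the $\lambda$-relaxation of $V_k[t]$ differ by
$h_0-\lambda e$, and
\[
\|h_0-\lambda e\|^2\le\|h_0\|^2-\lambda(1+\rho-\lambda)\|e\|^2\le\|h_0\|^2.
\qedhere
\]
\end{proof}

The two algorithms to be compared are the GDSA method and its superiorized
version.

\begin{alg}[{\cite[Algorithm 4.5]{GDSA}}]\label{alg:basic}
Choose $x^0\in\Hs$ and put $x^{k+1}:=A_k(x^k)$ for $k\in\mathbb N$.
\end{alg}

\begin{alg}[{\cite[Algorithm 5.1]{GDSA}}]\label{alg:sup}
Choose $y^0\in\Hs$, positive integers $N_k$ and positive step-sizes
$\beta_{k,1},\dots,\beta_{k,N_k}$ whose sums
$b_k:=\sum_{n=1}^{N_k}\beta_{k,n}$ satisfy $\sum_{k=0}^\infty b_k<\infty$.
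Given $y^k$, put $y^{k,0}:=y^k$. For $n=0,\dots,N_k-1$, select
$s^{k,n}\in\partial\phi(y^{k,n})$ and put
\begin{equation}\label{eq:step}
v^{k,n+1}:=
\begin{cases}
-\|s^{k,n}\|^{-1}s^{k,n}, & \text{if }0\notin\partial\phi(y^{k,n}),\\
0, & \text{otherwise},
\end{cases}
\qquad
y^{k,n+1}:=y^{k,n}+\beta_{k,n+1}v^{k,n+1}.
\end{equation}
Then put $y^{k+1}:=A_k(y^{k,N_k})$.
\end{alg}

Conditions under which these algorithms converge to points of $C$ can be found
in \cite[Theorem 4.8]{GDSA}. We do not need them, since convergence is a
hypothesis of the theorem.

\section{The theorem of alternatives and the guarantee question}\label{sec3}

We now state the theorem of Barshad and Censor and give the new proof.

\begin{thm}[{\cite[Theorem 3.2]{BC}}]\label{thm:main}
Let $\{x^k\}_{k=0}^\infty$ and $\{y^k\}_{k=0}^\infty$ be produced by
Algorithms \ref{alg:basic} and \ref{alg:sup}, with the same operators $A_k$
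and with $x^0=y^0$. If they converge strongly to $x\in C$ and $y\in C$,
respectively, then precisely one of the following statements is true:
\begin{enumerate}
\item $\phi(y)\le\phi(x)$.
\item $\phi(y)>\phi(x)$, and for some $k_0\in\mathbb N$ and every $k\ge k_0$,
\[
\|y^{k+1}-x^{k+1}\|<\|y^k-x^k\|.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The statements exclude each other, so we assume $\phi(y)>\phi(x)$ and prove
(ii). Put
\[
p^k:=y^{k,N_k}-y^k=\sum_{n=1}^{N_k}\beta_{k,n}v^{k,n}
\qquad\text{and}\qquad
d^k:=x^k-y^{k,N_k}.
\]
Any two of the points $y^{k,0},\dots,y^{k,N_k}$ are at most $b_k$ apart, so
\begin{equation}\label{eq:close}
\|y^{k,n}-y^k\|\le b_k\qquad\text{and}\qquad\|(y^{k,n}+d^k)-x^k\|\le b_k.
\end{equation}
As $b_k\to0$, we have $y^{k,n}\to y$ and $y^{k,n}+d^k\to x$, uniformly in $n$.
By \eqref{eq:subgrad} and the continuity of $\phi$ at $x$ and $y$, there is a
$k_0$ such that
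\begin{equation}\label{eq:key}
\langle s,d^k\rangle\le\phi(y^{k,n}+d^k)-\phi(y^{k,n})<0
\end{equation}
whenever $k\ge k_0$, $0\le n<N_k$ and $s\in\partial\phi(y^{k,n})$. In
particular no such $s$ is zero, and \eqref{eq:step} gives
$\langle v^{k,n+1},d^k\rangle>0$. Thus $\langle p^k,d^k\rangle>0$ for
$k\ge k_0$ and, since $A_k$ is nonexpansive,
\[
\|x^{k+1}-y^{k+1}\|^2\le\|d^k\|^2<\|d^k+p^k\|^2=\|x^k-y^k\|^2.\qedhere
\]
\end{proof}

The next two remarks are not needed for the theorem. They show that its
hypotheses can be weakened and that no quantitative information has been lost.

\begin{rem}
The proof works for arbitrary nonexpansive operators $A_k$ and arbitrary
positive step-sizes with $b_k\to0$. It uses neither $x^0=y^0$ nor $x,y\in C$.
Moreover, if $x^k\to x$ strongly, then it suffices that $y^k\to y$ weakly.
Indeed, take $c$ with $\phi(x)<c<\phi(y)$. By \eqref{eq:close}, the points
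$y^{k,n}$, listed in the order in which they are computed, converge weakly to
$y$, while the points $y^{k,n}+d^k$ still converge strongly to $x$. The set
$\{u\in\Hs\mid\phi(u)\le c\}$ is closed and convex, hence weakly closed, and
it does not contain $y$. Therefore $\phi(y^{k,n}+d^k)<c<\phi(y^{k,n})$ for all
large $k$ and all $n$, and \eqref{eq:key} holds as before.
\end{rem}

\begin{rem}\label{rem:rate}
In case (ii), let $R>0$ be such that $\phi\le\phi(y)$ on $B(x,R)$, and let
$0<r<R$. Then, for all large $k$,
\begin{equation}\label{eq:rate}
\|y^{k+1}-x^{k+1}\|^2\le\|y^k-x^k\|^2-2rb_k.
\end{equation}
To see this we shift the comparison point along the subgradient, as in
\cite[Lemma 5.2]{CZ}. Choose $\theta\in(r/R,1)$. By convexity,
$\phi\le(1-\theta)\phi(x)+\theta\phi(y)<\phi(y)$ on $B(x,\theta R)$. For large
$k$ this ball contains all the points $y^{k,n}+d^k-rv^{k,n+1}$, so
\eqref{eq:key} eventually holds with $d^k-rv^{k,n+1}$ in place of $d^k$. This
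gives $\langle v^{k,n+1},d^k\rangle>r$, hence $\langle p^k,d^k\rangle>rb_k$,
and \eqref{eq:rate} follows by expanding $\|d^k+p^k\|^2$.

The proof in \cite{BC} yields the decrement
$\sum_n(r_2-\beta_{k,n})\beta_{k,n}$, with a radius $r_2$ for which
$\phi<\phi(y)$ on $B(x,r_2)$. That estimate follows from \eqref{eq:rate} with
$R=r_2$ and $r=r_2/2$.
\end{rem}

The sufficient conditions for the guarantee question are deduced from the
theorem in the same way as in \cite{BC}.

\begin{cor}[{\cite[Corollaries 3.3 and 3.4]{BC}}]
In the situation of Theorem \ref{thm:main}, we have $\phi(y)\le\phi(x)$ if one
of the inequalities
\begin{gather}
\|y^{k+1}-x^{k+1}\|\ge\|y^k-x^k\|,\label{eq:c1}\\
\Delta_k:=\langle y^k-x^k,x^k-x^{k+1}\rangle
-\langle y^k-x^{k+1},y^k-y^{k+1}\rangle\ge0\label{eq:c2}
\end{gather}
holds for infinitely many $k$.
\end{cor}

\begin{proof}
If \eqref{eq:c1} holds infinitely often, then (ii) is impossible. Also,
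\eqref{eq:c2} implies \eqref{eq:c1}, because
\[
\|y^{k+1}-x^{k+1}\|^2-\|y^k-x^k\|^2
=\|y^{k+1}-y^k\|^2+\|x^{k+1}-x^k\|^2+2\Delta_k.\qedhere
\]
\end{proof}

We end with an inconsistent problem in which the second alternative occurs.
Its operators are those of \cite[Example 3.5]{BC}.

\begin{example}[Simultaneous projections]
In $\Hs=\mathbb R^2$, let $U_1$ and $U_2$ be the metric projections onto the
lines $u_1=1$ and $u_1=-1$. With $T_k:=(U_1+U_2)/2$ and $\lambda_k:=1$ we get
$A_k(u)=(0,u_2)$. Take $\phi(u):=|u_2|$, $x^0=y^0:=(0,1)$ and $N_k:=1$, with
step-sizes $b_0:=2$, $b_1:=4$ and $b_k:=2^{1-k}$ for $k\ge2$. Then $x^k=(0,1)$
for all $k$, while $y^1=(0,-1)$ and $y^k=(0,2+2b_k)$ for $k\ge2$. Hence
$\phi(y)=2>1=\phi(x)$ and
\[
\|y^k-x^k\|^2-\|y^{k+1}-x^{k+1}\|^2=2b_k+3b_k^2\qquad\text{for }k\ge2.
\]
Here $R=1$ is admissible in Remark \ref{rem:rate}, and for each $r>1$
inequality \eqref{eq:rate} fails for all large $k$. So the bound $R$ on $r$ in
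that remark cannot, in general, be increased.
\end{example}

\end{document}
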